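\documentclass{article}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Characterizations of Continuous Distributions by One Bivariate Regression of an Arbitrary Non-degenerate Function of a Record Value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yanev et al. (2008) and Yanev (2012) characterize the exponential distribution by the regression of a function of a record value on one earlier and one later record value, under smoothness and monotonicity conditions. We remove these conditions for all spacings. One regression identity, valid almost surely, suffices for every continuous parent distribution and every locally integrable function that is not almost surely constant. The identity also determines the function, and neither continuity of the distribution nor non-constancy can be omitted. For a strictly increasing distribution function and a continuous, nowhere constant function, it is enough to let the earlier covariate run through a sequence decreasing to a finite left extremity. We also treat monotone transformations and order statistics.
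\end{abstract}

\section{Introduction and main results}

Let $X(1)<X(2)<\ldots$ be the upper record values in a sequence of independent observations on a random variable $X$ with continuous distribution function $F$; see Nevzorov (2001). Put $l_F=\inf\{x:F(x)>0\}$, $r_F=\sup\{x:F(x)<1\}$ and $R(x)=-\ln(1-F(x))$. Throughout, $1\le k\le n-1$ and $r\ge1$ are fixed integers, and
\[
N=k+r-1,\qquad K=\frac{N!}{(k-1)!(r-1)!}.
\]
We call a Borel function $\psi$ \emph{locally $F$-integrable} if it is integrable with respect to $F$ over compact subintervals of $(l_F,r_F)$. The regression of $\psi(X(n))$ on two other record values, understood as the mean of the conditional distribution, is then
\begin{multline}\label{reg}
E[\psi(X(n))\mid X(n-k)=u,\ X(n+r)=v]\\
=K\int_u^v\psi(t)\,\frac{[R(t)-R(u)]^{k-1}[R(v)-R(t)]^{r-1}}{[R(v)-R(u)]^{N}}\,dR(t)
\end{multline}
for $0<F(u)<F(v)<1$. Several authors have asked when this regression identifies the exponential distribution
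\begin{equation}\label{exp}
F(x)=1-e^{-c(x-l_F)}\quad(x\ge l_F),\qquad l_F>-\infty,\quad r_F=\infty,\quad c>0 .
\end{equation}
For a function $h$, write as in Yanev et al. (2008)
\[
{}_iM_j(u,v)=\frac{\partial^{i+j}}{\partial u^i\partial v^j}\left(\frac{h(v)-h(u)}{v-u}\right)\qquad(u<v).
\]
The equation in question is
\begin{equation}\label{main}
E[\psi(X(n))\mid X(n-k)=u,\ X(n+r)=v]=K\,{}_{r-1}M_{k-1}(u,v).
\end{equation}
In the earlier work, $\psi=h^{(N)}$ and (\ref{main}) is required for all $l_F<u<v<r_F$. Bairamov et al. (2005) treat the case $k=r=1$. Their result was extended as follows.

\medskip
{\bf Theorem (Yanev et al. (2008)).} {\it Let $F$ be absolutely continuous, let $h$ be continuous in $[l_F,r_F]$, and let $\psi=h^{(N)}$ be continuous in $(l_F,r_F)$.

A. If $r=1$ and ${}_0M_k(l_F,v)\neq0$ for $l_F<v<r_F$, then (\ref{main}) is equivalent to (\ref{exp}).

B. If $k,r\ge2$ and ${}_rM_{k-1}(l_F,v)\ne0$ for $l_F<v<r_F$, then (\ref{exp}) is equivalent to a pair of equations: (\ref{main}), and (\ref{main}) with $k-1$ and $h'$ in place of $k$ and $h$.}
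\medskip

Yanev and Ahsanullah (2009) replace the pair in Part B by one relation between the two regressions. The closest result to ours is that of Yanev (2012), who shows that (\ref{main}) alone suffices for $k,r\ge2$ under further assumptions. There $F$ has $\max\{k,r\}$ continuous derivatives, its hazard rate satisfies several conditions at and near $l_F$, and ${}_{r-1}M_k(l_F+,v)\ne0$. Thus the regression at $u=l_F$ is strictly monotone in $v$. In addition, a derivative of $h$, of order $k+2r-1$ when $r\ge3$, must be finite at $l_F$; Yanev conjectures that order $k+r$ is enough. Yanev (2017) restates this theorem in terms of a beta variable. He asks whether the assumptions can be weakened, and whether other models of ordered data admit such characterizations.

Our purpose is to solve (\ref{main}) among all continuous distributions, with no smoothness, monotonicity or boundary conditions on $F$ and $\psi$, and with no relation assumed between $\psi$ and $h$. We say that a regression identity holds \emph{almost surely} if it holds for almost all $(u,v)$ under the joint law of the two covariates.

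\medskip
{\bf Theorem 1.} {\it Let $F$ be continuous, let $\psi$ be locally $F$-integrable, and suppose that $\psi(X)$ is not almost surely constant. Let $h^{(N-1)}$ be locally absolutely continuous in $(l_F,r_F)$. Then (\ref{main}) holds almost surely if and only if $F$ is given by (\ref{exp}) and $\psi=h^{(N)}$ almost everywhere in $(l_F,\infty)$.}
\medskip

{\bf Remarks.} (i) The hypotheses allow $F$ to be singular and its support to have gaps, and they allow $\psi$ to be discontinuous everywhere. When (\ref{reg}) is defined for all $l_F<u<v<r_F$, as in the earlier papers, $F$ is strictly increasing there. Each non-vanishing condition quoted above then makes $h^{(N)}(X)$ non-degenerate. So Theorem 1 contains those characterizations, and the assumption in Yanev's conjecture can be deleted altogether.

(ii) Non-degeneracy is necessary. If $\psi(X)=\gamma$ almost surely, then (\ref{main}) holds with $h^{(N)}\equiv\gamma$, whether or not $F$ is exponential.

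(iii) Continuity of $F$ cannot be omitted. The record values of the geometric distribution on $\{1,2,\ldots\}$ have independent, identically distributed increments. By exchangeability the regression of $X(n)$ is $(ru+kv)/(k+r)$, which is (\ref{main}) with $\psi(x)=h^{(N)}(x)=x$.

\medskip
For a continuous, nowhere constant $\psi$, countably many values of the left covariate are enough. In the next theorem the regression is the version (\ref{reg}).

\medskip
{\bf Theorem 2.} {\it Let $F$ be continuous, and strictly increasing in $(l_F,r_F)$. Let $u_1>u_2>\ldots$ be points of $(l_F,r_F)$ with a finite limit $u_0$. Suppose that $\psi=h^{(N)}$ is continuous in $[u_0,r_F)$ and is not constant on any subinterval. Then (\ref{main}) holds for $u=u_j$, $u_j<v<r_F$, $j=1,2,\ldots$, if and only if $r_F=\infty$ and, for some $c>0$,
\begin{equation}\label{tail}
1-F(x)=(1-F(u_0))\,e^{-c(x-u_0)}\qquad(x\ge u_0).
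\end{equation}
When $u_0=l_F$, this is (\ref{exp}).}
\medskip

Section 2 contains the proofs. They rest on a first integral of the Euler--Poisson--Darboux equation (Lemma 3), which takes the place of the expansions at $l_F$ used by Yanev (2012). Section 3 deals with monotone transformations, uniqueness for general continuous distributions, and order statistics.

\section{Proofs of Theorems 1 and 2}

Let $J$ be an interval and let $f$ be locally integrable on $J$, that is, Lebesgue integrable over its compact subintervals. Define
\[
A_f(a,b)=\frac{K}{(b-a)^N}\int_a^bf(t)(t-a)^{k-1}(b-t)^{r-1}dt\qquad(a,b\in J,\ a<b).
\]
This is $Ef(a+(b-a)Z)$, where $Z$ has the beta distribution with parameters $(k,r)$. It is a Dirichlet average in the sense of Carlson (1977). If $h^{(N-1)}$ is locally absolutely continuous, then
\begin{equation}\label{MA}
K\,{}_{r-1}M_{k-1}(u,v)=A_{h^{(N)}}(u,v).
\end{equation}
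For continuous $h^{(N)}$ this is known (Yanev et al. (2008), Lemma 2; Yanev (2017)), and it follows by differentiating $\int_0^1h'((1-s)u+sv)\,ds$ under the integral sign. For the general case, approximate $h^{(N)}$ in $L^1[u,v]$ by continuous functions. The left-hand side passes to the limit because it involves only derivatives of $h$ of order at most $N-1$.

We write $\partial_1$ and $\partial_2$ for the derivatives in the first and second arguments, and $\partial_{12}=\partial_2\partial_1$. At an endpoint of $J$ they are one-sided. Put also
\[
(D_am)(b)=\frac{(k-1)!}{N!}\,(b-a)^{1-k}\frac{d^r}{db^r}\left[(b-a)^Nm(b)\right].
\]
The first lemma collects the facts we need about $A_f$. Equation (\ref{EPD}) is the classical Euler--Poisson--Darboux equation; see Carlson (1977). For smooth functions it is also a case of Lemma 1 in Yanev et al. (2008), and (\ref{inv}) corresponds to Lemma 1 in Yanev (2012). We need both for non-smooth $f$.

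\medskip
{\bf Lemma 1.} {\it Let $f$ be locally integrable on $J$ and $A=A_f$.

(a) $A$ is continuous, and locally absolutely continuous in each argument. For each $a$,
\begin{equation}\label{inv}
f=D_aA(a,\cdot)\quad\mbox{a.e. to the right of }a .
\end{equation}
If $A(a,\cdot)$ or $A(\cdot,b)$ is constant on an interval, then $f$ is a.e. constant on that interval.

(b) If $k,r\ge2$, or if $f$ is continuous, then $\partial_1A$, $\partial_2A$ and $\partial_{12}A$ exist and are continuous, and
\begin{equation}\label{EPD}
(b-a)\,\partial_{12}A+k\,\partial_1A=r\,\partial_2A,
\end{equation}
\begin{equation}\label{lim}
\lim_{b\downarrow a}\,(b-a)^k\,\partial_1A(a,b)=0 .
\end{equation}

(c) If $k=1$ and $a$ is a Lebesgue point of $f$, then $A(a,b)\to f(a)$ as $b\downarrow a$, and
\begin{equation}\label{k1}
\partial_1A(a,b)=r\,\frac{A(a,b)-f(a)}{b-a}\qquad\mbox{for all }b>a .
\end{equation}

(d) In cases (b) and (c), if $\partial_1A(a,\cdot)$ vanishes on an open interval, then $f$ is a.e. constant on that interval.}

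\medskip
{\bf Proof.} Let $I(a,b)=\int_a^bf(t)(t-a)^{k-1}(b-t)^{r-1}dt$, so that $KI=(b-a)^NA$.

(a) $I$ is a finite combination of the integrals $\int_a^bf(t)t^jdt$ with coefficients polynomial in $a$ and $b$. This gives the continuity assertions. Since $I(a,\cdot)/(r-1)!$ is an $r$-fold primitive of $f(t)(t-a)^{k-1}$, we have (\ref{inv}). As $D_a1=1$, the last assertion follows for $A(a,\cdot)$. It follows for $A(\cdot,b)$ by the reflection $t\mapsto-t$, which interchanges $k$ and $r$.

(b) For $k,r\ge2$ we have
\begin{align*}
\partial_1I&=-(k-1)\int_a^bf(t)(t-a)^{k-2}(b-t)^{r-1}dt,\\
\partial_2I&=(r-1)\int_a^bf(t)(t-a)^{k-1}(b-t)^{r-2}dt,\\
\partial_{12}I&=-(k-1)(r-1)\int_a^bf(t)(t-a)^{k-2}(b-t)^{r-2}dt .
\end{align*}
These functions are continuous, and $b-a=(b-t)+(t-a)$ gives
\begin{equation}\label{EPDI}
(b-a)\,\partial_{12}I=(r-1)\,\partial_1I-(k-1)\,\partial_2I .
\end{equation}
Now let $f$ be continuous. If $k=1$, the first of the three formulas is replaced by $\partial_1I=-f(a)(b-a)^{r-1}$. If $r=1$, the second is replaced by $\partial_2I=f(b)(b-a)^{k-1}$. In either case $\partial_{12}I$ is continuous and (\ref{EPDI}) remains true. Substituting $KI=(b-a)^NA$ in (\ref{EPDI}) gives (\ref{EPD}).

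For $k\ge2$,
\[
\left|(b-a)^k\partial_1A\right|=K\left|(b-a)^{k-N}\partial_1I+N(b-a)^{k-N-1}I\right|
\]
is at most a constant times $(b-a)^{k-2}\int_a^b|f(t)|dt$, which proves (\ref{lim}). For $k=1$ and continuous $f$, (\ref{lim}) follows from (c).

(c) Here $K=N=r$, and $|A(a,b)-f(a)|\le r(b-a)^{-1}\int_a^b|f(t)-f(a)|dt\to0$. At a Lebesgue point, $\partial_1I=-f(a)(b-a)^{r-1}$, which gives (\ref{k1}).

(d) By (\ref{EPD}) or (\ref{k1}), $A(a,\cdot)$ is constant on the interval, and (a) applies. The lemma is proved.

\medskip
The second lemma will exclude gaps in the support of $F$.

\medskip
{\bf Lemma 2.} {\it Let $k,r\ge2$ and $C=A_g$, where $g$ is locally integrable on an open interval $J'$. Let $\alpha<\beta$ be points of $J'$, and let $V\subset J'$ be an open interval to the right of $\beta$. Suppose that for some $p,\tilde p>0$,
\[
C(\alpha,v)=C(\beta,v),\qquad p\,\partial_1C(\alpha,v)=\tilde p\,\partial_1C(\beta,v)\qquad(v\in V).
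\]
Then $\partial_1C(\alpha,\cdot)=0$ on $V$.}

\medskip
{\bf Proof.} Denote the common values in the two equations by $m(v)$ and $z(v)$. The affine function
\[
\ell(v)=\frac{v-\alpha}{p}-\frac{v-\beta}{\tilde p}
\]
is positive on $[\alpha,\beta]$. Suppose that $z\not\equiv0$. After shrinking $V$, neither $z$ nor $\ell$ vanishes on $V$. Applying (\ref{EPD}) at $(\alpha,v)$ and at $(\beta,v)$, we find
\[
rm'=\frac{(v-\alpha)z'+kz}{p}=\frac{(v-\beta)z'+kz}{\tilde p}.
\]
Hence $\ell z'+k\ell'z=0$, so that $z=\kappa\ell^{-k}$ with $\kappa\ne0$, and
\[
rm'(v)=\frac{k\kappa}{p}\,\frac{\ell(v)-(v-\alpha)\ell'}{\ell(v)^{k+1}}=\frac{k\kappa\,\ell(\alpha)}{p\,\ell(v)^{k+1}} .
\]
If $\ell$ is constant, then $m(v)=c_0+c_1v$. Otherwise $m(v)=c_0+c_1(v-q)^{-k}$, where $q\notin[\alpha,\beta]$ is the zero of $\ell$. In both cases $c_1\ne0$. By (\ref{inv}), $D_\alpha m=g=D_\beta m$ a.e. on $V$. On the other hand,
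\begin{equation}\label{D}
D_u1=1,\qquad D_uv=\frac{(k+r)v-ru}{k},\qquad D_u(v-q)^{-k}=\frac{(u-q)^r}{(v-q)^{k+r}} .
\end{equation}
The first two formulas are immediate. For the third, put $x=v-q$ and $\delta=u-q$, and expand $(x-\delta)^N$. The terms with $\delta^j$, $j<r$, disappear on differentiation, leaving
\begin{align*}
\frac{d^r}{dx^r}\left[\frac{(x-\delta)^N}{x^{k}}\right]
&=\frac{N!}{(k-1)!}\,\frac{\delta^r}{x^{r+1}}\sum_{i=0}^{k-1}\binom{k-1}{i}\left(-\frac{\delta}{x}\right)^i\\
&=\frac{N!}{(k-1)!}\,\frac{\delta^r(x-\delta)^{k-1}}{x^{k+r}} .
\end{align*}
By (\ref{D}), the equality $D_\alpha m=D_\beta m$ gives $\alpha=\beta$ in the first case and $(\alpha-q)^r=(\beta-q)^r$ in the second. The latter is also impossible, because $\alpha-q$ and $\beta-q$ are distinct and have the same sign. The lemma is proved.

\medskip
The third lemma provides the first integral. It requires no differentiability of the change of variable $\varphi$.

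\medskip
{\bf Lemma 3.} {\it Let $\varphi$ be a continuous, strictly increasing map of $[a,b^*)$ onto $[\alpha,v^*)$, and let $f$ and $g$ be locally integrable on these two intervals, respectively. Assume that $k,r\ge2$, or that $f$ and $g$ are continuous. Put $A=A_f$ and $C=A_g$. If, for some $p>0$,
\[
A(a,b)=C(\alpha,\varphi(b)),\qquad\partial_1A(a,b)=p\,\partial_1C(\alpha,\varphi(b))\qquad(a<b<b^*),
\]
then
\[
\partial_1A(a,b)\,[\varphi(b)-\alpha-p(b-a)]=0\qquad(a<b<b^*).
\]}

{\bf Proof.} Put
\[
m(b)=A(a,b),\quad y(b)=\partial_1A(a,b),\quad\rho(b)=b-a,\quad\sigma(b)=\frac{\varphi(b)-\alpha}{p}.
\]
These functions are continuous and locally of bounded variation on $(a,b^*)$, so the usual product and chain rules hold for their Stieltjes differentials. Equation (\ref{EPD}) for $A$ reads
\[
r\,dm=\rho\,dy+ky\,d\rho .
\]
We also have $dm=\partial_2C(\alpha,\varphi)\,d\varphi$ and $dy=p\,\partial_{12}C(\alpha,\varphi)\,d\varphi$. Hence (\ref{EPD}) for $C$ gives
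\[
r\,dm=\sigma\,dy+ky\,d\sigma .
\]
Subtracting, we obtain
\[
d\left[(\sigma-\rho)^ky\right]=(\sigma-\rho)^{k-1}\left[(\sigma-\rho)\,dy+ky\,d(\sigma-\rho)\right]=0 .
\]
Thus $(\sigma-\rho)^ky$ is constant. Its absolute value is at most $\rho^k|y|+\sigma^k|y|$, which tends to $0$ as $b\downarrow a$, by (\ref{lim}) for $A$ and for $C$. So the constant is $0$, and the lemma is proved.

\medskip
We now come to the main lemma. Related equality problems for integral means, with monotone and differentiable generators, are studied by P\'ales and Zakaria (2020).

\medskip
{\bf Lemma 4.} {\it Let $f$ and $g$ be locally integrable on open intervals $J$ and $J'$, respectively, and suppose that $f$ is not a.e. constant. Let $\varphi:J\to J'$ be strictly increasing, not necessarily continuous. Then
\begin{equation}\label{eq}
A_f(a,b)=A_g(\varphi(a),\varphi(b))\qquad\mbox{for almost all }a<b\mbox{ in }J
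\end{equation}
if and only if $\varphi$ is affine and $f=g\circ\varphi$ a.e.}

\medskip
{\bf Proof.} For affine $\varphi$, a change of variable gives $A_g(\varphi(a),\varphi(b))=A_{g\circ\varphi}(a,b)$. In view of (\ref{inv}), it remains only to show that (\ref{eq}) forces $\varphi$ to be affine.

Write $A=A_f$ and $C=A_g$. Every point $(a,b)$ can be approached, within each of the four open quadrants at that point, by points where (\ref{eq}) holds. By continuity of $A$ and $C$,
\begin{equation}\label{eqpm}
A(a,b)=C(\varphi(a\pm),\varphi(b\pm))
\end{equation}
for all $a<b$ in $J$ and all four choices of signs. We may take $\varphi$ right-continuous, since a monotone function is affine if its right-continuous version is. Then $A(a,b)=C(\varphi(a),\varphi(b))$ for all $a<b$. Define
\begin{align*}
J_1&=\{a\in J:\ f\mbox{ is not a.e. constant on }J\cap(a,\infty)\},\\
J_2&=\{b\in J:\ f\mbox{ is not a.e. constant on }J\cap(-\infty,b)\}.
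\end{align*}
These are non-empty open intervals, sharing with $J$ its left and its right endpoint, respectively. At most one point of $J$ lies outside $J_1\cup J_2$, for otherwise $f$ would be a.e. constant on two overlapping intervals that cover $J$.

Replacing $f(t)$, $g(t)$, $\varphi(t)$ by $f(-t)$, $g(-t)$, $-\varphi(-t)$ interchanges $k$ with $r$ and the roles of $J_1$ and $J_2$. Hence it suffices to treat the cases $k=1$ and $k,r\ge2$. In both we first prove the following.

\medskip
{\it Claim. There is a set $H\subset J$ of full measure such that, at each $a\in H$, part (b) or (c) of Lemma 1 applies to $f$, the derivative $\varphi'(a)$ exists, and}
\begin{equation}\label{tan}
\partial_1A(a,b)\,[\varphi(b)-\varphi(a)-\varphi'(a)(b-a)]=0\qquad(b\in J,\ b>a).
\end{equation}

{\it Step 1: the Claim for $k=1$.} Let $H_0$ be the set of Lebesgue points of $f$ at which $\varphi$ has a finite derivative. It has full measure. Let $W$ be the null set of points of $J'$ that are not Lebesgue points of $g$.

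Suppose that $a\in H_0$ and $\varphi(a)\notin W$. Letting $b\downarrow a$ in (\ref{eqpm}), we get $f(a)=g(\varphi(a))$. Differentiating (\ref{eqpm}) in $a$ and using (\ref{k1}) on both sides, we obtain
\[
\frac{A(a,b)-f(a)}{b-a}=\varphi'(a)\,\frac{A(a,b)-f(a)}{\varphi(b)-\varphi(a)},
\]
which is (\ref{tan}).

It remains to consider $H_1=\{a\in H_0:\varphi(a)\in W\}$. We use the following fact (Serrin and Varberg (1969)): if a real function has a derivative at each point of a set whose image is null, then the derivative is zero a.e. on that set. Fix a rational $b\in J$. The image of $H_1\cap(-\infty,b)$ under $A(\cdot,b)$ lies in the image of $W\cap(-\infty,\varphi(b))$ under the locally absolutely continuous function $C(\cdot,\varphi(b))$, and is therefore null. Consequently, for almost every $a\in H_1$, we have $\partial_1A(a,b)=0$ for all rational $b>a$. By (\ref{k1}) this extends to all $b>a$, so (\ref{tan}) holds for almost every $a\in H_1$ as well.

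\medskip
{\it Step 2: one-sided smoothness of $\varphi$ for $k,r\ge2$.} Fix $a\in J_1$, and let $\alpha$ be one of $\varphi(a-)$ and $\varphi(a+)$. We show that
\begin{equation}\label{nz}
\partial_1C(\alpha,\varphi(b_0))\ne0\qquad\mbox{for some }b_0>a .
\end{equation}
Suppose not. Each $\varphi(b)$, $b>a$, is the limit of the distinct values $\varphi(b')$ as $b'\downarrow b$, so $\partial_{12}C(\alpha,\varphi(b))=0$ too. Then (\ref{EPD}) gives $\partial_2C(\alpha,\varphi(b))=0$ for all $b>a$. Differentiating $A(a,b)=C(\alpha,\varphi(b))$ at the points where $\varphi'(b)$ exists, we find $\partial_2A(a,\cdot)=0$ a.e. Thus $A(a,\cdot)$ is constant, which contradicts $a\in J_1$ by Lemma 1(a).

By (\ref{nz}), the restriction of $C(\cdot,\varphi(b_0))$ to a neighbourhood of $\alpha$ has a continuously differentiable inverse $\Gamma$. For $t$ close to $a$, on the side corresponding to $\alpha$,
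\[
\varphi(t)=\Gamma(A(t,b_0)).
\]
The right-hand side is continuously differentiable near $a$ and equals $\alpha$ at $a$. Denote its derivative at $a$ by $p_-$ or $p_+$, according to the side; clearly $p_\pm\ge0$. One-sided differentiation of (\ref{eqpm}) gives
\begin{equation}\label{ppm}
\partial_1A(a,b)=p_-\,\partial_1C(\varphi(a-),\varphi(b))=p_+\,\partial_1C(\varphi(a+),\varphi(b))\qquad(b>a).
\end{equation}
By Lemma 1(d), $\partial_1A(a,\cdot)\not\equiv0$, so $p_\pm>0$. If $\varphi$ is continuous at $a$, the same $\Gamma$ serves on both sides, and $\varphi'(a)=p_-=p_+$.

In particular, $\varphi$ is continuous on a punctured neighbourhood of each point of $J_1$. By reflection the same holds for $J_2$. Hence every open subinterval of $J$ contains an open interval on which $\varphi$ is continuous.

\medskip
{\it Step 3: the Claim for $k,r\ge2$.} We first show that $\varphi$ has no jumps. Suppose that it jumps at $a\in J_1$. By Step 2 there is an open interval to the right of $a$ on which $\varphi$ is continuous and $\partial_1A(a,\cdot)$ has no zeros. Its image $V$ under $\varphi$ is an open interval. By (\ref{eqpm}) and (\ref{ppm}), Lemma 2 applies with $\alpha=\varphi(a-)$ and $\beta=\varphi(a+)$. It gives $\partial_1C(\alpha,\cdot)=0$ on $V$, contrary to (\ref{ppm}). So there are no jumps in $J_1$ and, by reflection, none in $J_2$.

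Suppose that there is a jump at a point $t_0\notin J_1\cup J_2$. Then $f$ is a.e. equal to a constant $f_-$ to the left of $t_0$, and to a different constant $f_+$ to the right. By (\ref{eqpm}), for $a<t_0<b$,
\[
f_-=A(a,t_0)=C(\varphi(a),\varphi(t_0+)),\qquad f_+=A(t_0,b)=C(\varphi(t_0-),\varphi(b)).
\]
Letting $a\uparrow t_0$ and $b\downarrow t_0$ gives $f_-=C(\varphi(t_0-),\varphi(t_0+))=f_+$, a contradiction.

Thus $\varphi$ is continuous on $J$. For $a\in J_1$, (\ref{tan}) now follows from (\ref{eqpm}), (\ref{ppm}) and Lemma 3. For $a\notin J_1$, the function $A(\cdot,b)$ is constant on $[a,b)$, so $\partial_1A(a,b)=0$. The Claim therefore holds with $H$ the set where $\varphi$ is differentiable.

\medskip
{\it Step 4: the Claim implies that $\varphi$ is affine.} Let $b\in J_2$. By Lemma 1(a), $A(\cdot,b)$ is locally absolutely continuous and not constant. Hence $\partial_1A(a,b)\ne0$ for some $a\in H$ with $a<b$. Since $\partial_1A(a,\cdot)$ is continuous, (\ref{tan}) shows that $\varphi$ is affine near $b$. As $J_2$ is an interval, $\varphi$ agrees on $J_2$ with a single affine function $L$.

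Now let $a\in H\cap J_1$. By Lemma 1(d), $\partial_1A(a,b)\ne0$ for some $b>a$. This $b$ lies in $J_2$, since otherwise $A(\cdot,b)$ would be constant. By (\ref{tan}), the tangent line of $\varphi$ at $a$ agrees with $\varphi$, and hence with $L$, near $b$. It is therefore $L$, and so $\varphi(a)=L(a)$.

Thus $\varphi=L$ on the dense set $(H\cap J_1)\cup J_2$. By monotonicity, $\varphi=L$ on $J$. The lemma is proved.

\subsection{Proof of Theorem 1}

Let $Q(a)=\inf\{x:R(x)\ge a\}$ for $a>0$. Since $F$ is continuous, $R(Q(a))=a$, and $Q$ is a strictly increasing map of $(0,\infty)$ into $(l_F,r_F)$. Let $S_j$ be the partial sums of independent standard exponential variables. The sequences $(X(j))_{j\ge1}$ and $(Q(S_j))_{j\ge1}$ have the same distribution (Nevzorov (2001)).

Put $f=\psi\circ Q$. Since $X$ is distributed as $Q(S_1)$, the function $f$ is locally integrable on $(0,\infty)$ and is not a.e. constant. The pair $(S_{n-k},S_{n+r})$ has a positive density on $\{0<a<b\}$. Given this pair, $(S_n-S_{n-k})/(S_{n+r}-S_{n-k})$ has the beta distribution with parameters $(k,r)$. As $Q$ is one-to-one,
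\begin{equation}\label{regA}
E[\psi(X(n))\mid X(n-k)=u,\ X(n+r)=v]=A_f(R(u),R(v)).
\end{equation}
This is (\ref{reg}), because $dR$ is the image of Lebesgue measure under $Q$.

By (\ref{MA}) and (\ref{regA}), equation (\ref{main}) holds almost surely if and only if
\[
A_f(a,b)=A_{h^{(N)}}(Q(a),Q(b))\qquad\mbox{for almost all }0<a<b .
\]
By Lemma 4, this happens if and only if $Q(a)=\tau+a/c$ for some real $\tau$ and $c>0$, and $\psi\circ Q=h^{(N)}\circ Q$ a.e. The first condition is (\ref{exp}) with $l_F=\tau$. Given the first, the second says that $\psi=h^{(N)}$ a.e. in $(l_F,\infty)$. This completes the proof.

\subsection{Proof of Theorem 2}

If (\ref{tail}) holds, then $R$ is affine on $[u_0,\infty)$, and (\ref{main}) follows from (\ref{reg}) and (\ref{MA}).

Conversely, put $a_j=R(u_j)$ for $j\ge0$, and let $\varphi:[a_0,\infty)\to[u_0,r_F)$ be the inverse of $R$. It is continuous and strictly increasing. With $A=A_{\psi\circ\varphi}$ and $C=A_\psi$, the assumption reads
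\[
A(a_j,b)=C(u_j,\varphi(b))\qquad(b>a_j,\ j\ge1).
\]
By continuity this holds for $j=0$ as well. Let $\varepsilon_j=(a_j-a_0)+(u_j-u_0)$. Along a subsequence, $(a_j-a_0)/\varepsilon_j\to\lambda$ and $(u_j-u_0)/\varepsilon_j\to\mu$, where $\lambda,\mu\ge0$ and $\lambda+\mu=1$. Subtract the equation with index $0$ from the one with index $j$, divide by $\varepsilon_j$, and pass to the limit. This gives
\[
\lambda\,\partial_1A(a_0,b)=\mu\,\partial_1C(u_0,\varphi(b))\qquad(b>a_0).
\]
By Lemma 1(d), neither $\partial_1A(a_0,\cdot)$ nor $\partial_1C(u_0,\cdot)$ vanishes identically on any open interval. Hence $\lambda,\mu>0$. Lemma 3, with $p=\mu/\lambda$, shows that $\varphi(b)=u_0+p(b-a_0)$ on a dense subset of $(a_0,\infty)$, and so everywhere. Therefore $r_F=\infty$ and (\ref{tail}) holds with $c=1/p$. This completes the proof.

\medskip
{\bf Remark.} The proofs of Part A in Yanev et al. (2008) and of the theorem in Yanev (2012) use only the limiting equation at $u=l_F$. Under the hypotheses of Theorem 2, that equation is not sufficient. Let $k=r=1$, let $P\subset[1,2]$ be the translated Cantor set, and let $\theta$ be the Cantor distribution function carried by $P$. For $v\ge0$ put
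\[
m(v)=\int_0^v\mathrm{dist}(t,P)\,dt,\qquad\psi(v)=(vm(v))',\qquad R(v)=ve^{\theta(v)} .
\]
The function $\psi$ is continuous. It is nowhere constant, since every interval contains one on which it is a polynomial of degree two. As $m'=0$ on $P$, we have $vm'\,dR=m'R\,dv$, and so $\psi\,dR=d(mR)$. At $u=l_F=0$, the right-hand side of (\ref{reg}) therefore equals $m(v)=A_\psi(0,v)$, although $F=1-e^{-R}$ is not exponential. We do not know whether some finite set of values of $u$ always suffices.

\section{Monotone transformations and some special cases}

Bairamov et al. (2005) and Yanev et al. (2008) reach other distributions through a continuous, strictly increasing transformation $T$ with prescribed limits at the extremities. Lemma 4 turns the continuity of $T$ and these limits into conclusions. Let $Y$ have distribution function $G$ and upper record values $Y(n)$.

\medskip
{\bf Theorem 3.} {\it Suppose that:

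(i) $G$ is continuous, $\psi$ is locally $G$-integrable, and $\psi(Y)$ is not almost surely constant;

(ii) $T$ is a non-decreasing map of $(l_G,r_G)$ into an open interval $J'$, and $T(Y)$ has no atoms;

(iii) $g$ is locally integrable on $J'$.

\noindent Then
\begin{equation}\label{T}
E[\psi(Y(n))\mid Y(n-k)=s,\ Y(n+r)=t]=A_g(T(s),T(t))
\end{equation}
holds almost surely if and only if $\psi(Y)=g(T(Y))$ almost surely and, for some $c>0$ and real $\tau$,
\begin{equation}\label{G}
G(y)=1-e^{-c[T(y)-\tau]}\qquad(l_G<y<r_G).
\end{equation}}

{\bf Proof.} Define $R_G$ and $Q_G$ from $G$ as $R$ and $Q$ were defined from $F$. By (ii), $\varphi=T\circ Q_G$ is strictly increasing. As in Section 2.1, (\ref{T}) holds almost surely if and only if (\ref{eq}) holds with $J=(0,\infty)$ and $f=\psi\circ Q_G$. By Lemma 4 this means that $\psi(Y)=g(T(Y))$ almost surely and $T(Q_G(a))=\tau+a/c$ for all $a>0$.

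The last relation follows from (\ref{G}) on putting $y=Q_G(a)$. Conversely, assume it, and let $l_G<y<r_G$ and $a=R_G(y)$. For $0<\varepsilon<a$ we have $Q_G(a-\varepsilon)<y<Q_G(a+\varepsilon)$. Applying $T$ and letting $\varepsilon\downarrow0$ gives $T(y)=\tau+R_G(y)/c$, which is (\ref{G}). This completes the proof.

\medskip
The first corollary describes exactly what one bivariate regression determines.

\medskip
{\bf Corollary 1.} {\it Let $F$ and $G$ be continuous and have the same support. Let $\psi$ be locally $F$-integrable, with $\psi(X)$ not almost surely constant, and let $\chi$ be locally $G$-integrable. Then the regressions (\ref{reg}) of $\psi(X(n))$ and of $\chi(Y(n))$, with the same $k$ and $r$, coincide if and only if $1-F=(1-G)^c$ for some $c>0$ and $\psi(X)=\chi(X)$ almost surely.}

\medskip
{\bf Proof.} Sufficiency is clear from (\ref{reg}). For necessity, use (\ref{regA}) and apply Theorem 3 to $X$, with $T=R_G$, $J'=(0,\infty)$ and $g=\chi\circ Q_G$. Since the supports agree, $F$ and $G$ have the same intervals of constancy. So $R_G(X)$ has no atoms, and $Q_G(R_G(X))=X$ almost surely. We obtain $\psi(X)=\chi(X)$ almost surely and $R=c(R_G-\tau)$. Letting the argument decrease to the common left extremity shows that $\tau=0$.

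\medskip
For $k=r=1$ and $\psi(x)=\chi(x)=x$, this is the record analogue of the theorem of Ruiz and Navarro (1996) that the doubly truncated mean determines a continuous distribution.

The next corollary concerns weighted arithmetic and geometric means. It extends Corollaries 1 and 2 of Yanev et al. (2008), where $r=1$, and the two corollaries of Yanev (2012), where the distribution is smooth.

\medskip
{\bf Corollary 2.} {\it Let $G$ be continuous.

A. Let $\psi$ be strictly increasing in $(l_G,r_G)$. Then
\[
E[\psi(Y(n))\mid Y(n-k)=s,\ Y(n+r)=t]=\frac{r\psi(s)+k\psi(t)}{k+r}
\]
almost surely if and only if (\ref{G}) holds with $T=\psi$.

B. Let $\psi$ be positive and strictly decreasing in $(l_G,r_G)$. Then
\[
E[\psi(Y(n))\mid Y(n-k)=s,\ Y(n+r)=t]=[\psi(s)]^{r/(k+r)}[\psi(t)]^{k/(k+r)}
\]
almost surely if and only if (\ref{G}) holds with $T=\psi^{-1/(k+r)}$.}

\medskip
{\bf Proof.} For A, take $g(x)=x$ in Theorem 3. For B, take $g(x)=x^{-k-r}$ on $(0,\infty)$. Formula (\ref{MA}) with $h(x)=(-1)^N/(N!\,x)$ gives $A_g(x,y)=x^{-r}y^{-k}$.

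\medskip
Since Lemma 4 holds on bounded intervals too, it answers the second question of Yanev (2017) for order statistics $X_{1:m}\le\ldots\le X_{m:m}$. For earlier work on that model see Bairamov and \"Ozkal (2007).

\medskip
{\bf Corollary 3.} {\it Let $F$, $\psi$ and $h$ satisfy the hypotheses of Theorem 1, and let $n+r\le m$. Then
\[
E[\psi(X_{n:m})\mid X_{n-k:m}=u,\ X_{n+r:m}=v]=K\,{}_{r-1}M_{k-1}(u,v)
\]
almost surely if and only if $(l_F,r_F)$ is bounded, $F$ is uniform on it, and $\psi=h^{(N)}$ a.e. there.}

\medskip
{\bf Proof.} Represent $X_{j:m}$ as $F^{-1}(U_{j:m})$, where the $U_{j:m}$ are uniform order statistics and the quantile function $F^{-1}$ is strictly increasing. The pair $(U_{n-k:m},U_{n+r:m})$ has a positive density on $\{0<a<b<1\}$. Given that it equals $(a,b)$, the variable $(U_{n:m}-a)/(b-a)$ is beta with parameters $(k,r)$. Now apply (\ref{MA}) and Lemma 4 with $J=(0,1)$, $\varphi=F^{-1}$, $f=\psi\circ F^{-1}$ and $g=h^{(N)}$.

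\medskip
We close with two cases of Theorem 1 that fall outside the hypotheses of the earlier theorems. In both, $F$ is any continuous distribution function.

\medskip
{\bf Example 1 (Probability of one event).} Let $B$ be a Borel set with $0<P(X\in B)<1$. Then $F$ is exponential if and only if, almost surely,
\[
P(X(n)\in B\mid X(n-k)=u,\ X(n+r)=v)=P(u+(v-u)Z\in B),
\]
where $Z$ is beta with parameters $(k,r)$.

\medskip
{\bf Example 2 (Squared deviation).} Fix a real $x_0$. Then $F$ is exponential if and only if, almost surely,
\begin{multline*}
E[(X(n)-x_0)^2\mid X(n-k)=u,\ X(n+r)=v]\\
=\left(\frac{ru+kv}{k+r}-x_0\right)^2+\frac{kr(v-u)^2}{(k+r)^2(k+r+1)} .
\end{multline*}
If $-\infty<l_F<x_0$, the right-hand side at $u=l_F$ is not monotone in $v>l_F$, so the condition ${}_{r-1}M_k(l_F+,v)\ne0$ fails.

\section*{References}

\noindent Bairamov, I., Ahsanullah, M. and Pakes, A.G. (2005) A characterization of continuous distributions via regression on pairs of record values. Aust. N.Z. J. Stat. 47:543--547

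\smallskip\noindent Bairamov, I. and \"Ozkal, T. (2007) On characterization of distributions through the properties of conditional expectations of order statistics. Commun. Statist. Theory Methods 36:1319--1326

\smallskip\noindent Carlson, B.C. (1977) Special Functions of Applied Mathematics. New York: Academic Press

\smallskip\noindent Nevzorov, V.B. (2001) Records: Mathematical Theory. Providence, RI: American Mathematical Society

\smallskip\noindent P\'ales, Zs. and Zakaria, A. (2020) Equality and homogeneity of generalized integral means. Acta Math. Hungar. 160:412--443

\smallskip\noindent Ruiz, J.M. and Navarro, J. (1996) Characterizations based on conditional expectations of the doubled truncated distribution. Ann. Inst. Statist. Math. 48:563--572

\smallskip\noindent Serrin, J. and Varberg, D.E. (1969) A general chain rule for derivatives and the change of variables formula for the Lebesgue integral. Amer. Math. Monthly 76:514--520

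\smallskip\noindent Yanev, G.P. (2012) Characterization of exponential distribution via regression of one record value on two non-adjacent record values. Metrika 75:743--760

\smallskip\noindent Yanev, G.P. (2017) Characterization of exponential distribution through bivariate regression of record values revisited. arXiv:1702.06195

\smallskip\noindent Yanev, G.P. and Ahsanullah, M. (2009) On characterizations based on regression of linear combinations of record values. arXiv:0905.4230

\smallskip\noindent Yanev, G.P., Ahsanullah, M. and Beg, M.I. (2008) Characterizations of probability distributions via bivariate regression of record values. Metrika 68:51--64

\end{document}
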